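# A Short Proof of the Heuristic Search Guarantees for Approximating One Matrix in Terms of Another

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the heuristic search of Wan and Schweitzer, which chooses $k$ columns of a dictionary matrix to approximate a target matrix. Their main theorem bounds the error of the search in terms of a weight $\gamma$, and implies optimality at $\gamma=0$. Its proof uses an eigenvalue formula, eigenvalue interlacing, monotonicity along paths, and an argument by contradiction. We give a direct proof of the strongest form of the theorem that needs none of these. It examines one node of the fringe and substitutes one matrix into the definition of the heuristic. An example shows that the bound is attained for every $\gamma>0$.

## 1 Introduction

Let $X$ be an $m\times n$ dictionary, let $Y$ be an $m\times N$ target, and fix $k\le n$. For $S\subseteq\{1,\dots,n\}$ write $X_S$ for the columns of $X$ indexed by $S$, and $P_S$ for the orthogonal projector onto their span. The residual and the error of $S$ are

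$$R_S=Y-P_SY,\qquad E(S)=\min_A\|Y-X_SA\|_F^2=\|R_S\|_F^2. \tag{1}$$

The task is to find a set of size $k$ with small error. Throughout, $S^*$ is an optimal set of size $k$, and $e^*=E(S^*)$. No assumption is made on the ranks of $X$ and $Y$.

Two special cases have their own literature.

- The case $N=1$ is subset selection in regression. It is NP-hard (Natarajan 1995), and can be solved exactly by branch and bound (Furnival and Wilson 1974).
- The case $X=Y$ is column subset selection. Searches modeled on $A^*$ and weighted $A^*$ were developed for it in (Arai, Maung, and Schweitzer 2015; Arai et al. 2016), and extended in (Shah et al. 2018; He et al. 2019).

The general case was first treated by greedy methods. See, e.g., (Tropp, Gilbert, and Strauss 2006). Wan and Schweitzer (2021), cited below as WS, carried the search approach over to it. Their strongest guarantee is Theorem 6 of WS, from which they deduce optimality (their Theorem 1) and an a priori bound (their Theorem 3). Their proof follows the plan used for $X=Y$ in (He et al. 2019). It adds eigenvalue interlacing, and they suggest that the earlier tools may not suffice for general $X$ and $Y$.

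We show that counting dimensions suffices. The ideas behind the proof are not new. That the fringe always holds a node leading to an optimal solution is the basic lemma of Hart, Nilsson, and Raphael (1968). Comparing the returned node with that node to obtain an additive bound goes back to Harris (1974); see also (Valenzano et al. 2013). Bounding the error from below by letting the missing columns be arbitrary vectors comes from the work on $X=Y$ cited above. Our contribution is to apply this relaxation just once, directly between that fringe node and $S^*$, which makes the intermediate lemmas unnecessary.

### 1.1 The main contributions

- A three-paragraph proof of Theorems 1, 3 and 6 of WS from the definitions, with no eigenvalues and no cited results.
- A multiplicative form of the guarantee, and an example showing that the additive bound of Theorem 6 and the multiplicative bound are both sharp.

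## 2 The algorithm

Figure 1 restates the search of WS. Its nodes are sets of at most $k$ indices, and the children of $S$ are the sets $S\cup\{j\}$ with $j\notin S$. The list $C$ holds every set generated so far. The fringe $F$ holds those that have not been expanded.

```
Input: X, Y, k, and a heuristic function f.
Start with F = C = {∅}.
1  while F is nonempty
2      Pick S in F with the smallest f(S),
       preferring a larger set in case of a tie.
3      if |S| = k, return S.
4      Expand S: remove it from F, and insert into both
       F and C every child of S that is not yet in C.
```

Figure 1: The search of Wan and Schweitzer.

We write $S^{**}$ for the returned set and $e^{**}=E(S^{**})$ for its error. The *final fringe* is $F$ at the moment of return, so it contains $S^{**}$.

## 3 The heuristic functions

For $|S|\le k$, Equation (5) of WS defines

$$u(S)=\|R_S\|_F^2,\qquad l(S)=\min_{\operatorname{rank}M\le k-|S|}\|R_S-M\|_F^2. \tag{2}$$

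The choice $M=0$ is always allowed, and it is the only choice when $|S|=k$. Hence

$$l(S)\le u(S)=E(S),\quad\text{with equality if }|S|=k. \tag{3}$$

WS also show how to evaluate $l$ quickly from eigenvalues. We need only the definition.

### 3.1 Guarantees for the three variants

**Theorem 1 (the weighted and optimal variants)** *Let $f=l+\gamma u$ with $\gamma\ge0$. Then the algorithm returns a set $S^{**}$, and*

$$e^{**}\le e^*+\gamma\big(u_{\max}-l(S^{**})\big), \tag{4}$$

*where $u_{\max}$ is the largest value of $u$ on the final fringe. In particular $e^{**}\le e^*+\gamma\|Y\|_F^2$, and $S^{**}$ is optimal when $\gamma=0$.*

One may prefer to take $u_{\max}$ over the fringe nodes other than $S^{**}$, when there are any. This gives the same number. Indeed, by Line 2 and (3), each such node $S$ satisfies

$$(1+\gamma)u(S)\ge f(S)\ge f(S^{**})=(1+\gamma)u(S^{**}).$$

Thus Theorem 1 contains Theorems 1, 3 and 6 of WS under either reading. For completeness we also include their Theorem 2, which is independent of the others.

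**Theorem 2 (the greedy variant)** *Let $f=u$. Then every pick after the first is a child of the previous pick, with the least error among those children. The algorithm stops after $k$ expansions.*

Both theorems are proved in Section 4.

## 4 Correctness

### 4.1 Proofs of the guarantees

**Proof of Theorem 1:** At the start of any iteration, let $T$ be a largest subset of $S^*$ that belongs to $C$. One exists because $\emptyset\in C$. Then $T\in F$: had $T$ been expanded, it would have fewer than $k$ elements, and one of its children would be a larger subset of $S^*$ in $C$. So $F$ never runs out. Since no set enters $F$ twice, the algorithm returns some $S^{**}$. From now on $T$ refers to the last iteration.

The matrix $P_{S^*}-P_T$ projects onto the orthogonal complement of the span of $X_T$ within the span of $X_{S^*}$. Its rank is at most $k-|T|$, the number of additional columns. Therefore

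$$M=(P_{S^*}-P_T)Y=R_T-R_{S^*}$$

is allowed in the definition (2) of $l(T)$, and it gives

$$l(T)\le\|R_{S^*}\|_F^2=e^*. \tag{5}$$

Since $S^{**}$ has size $k$ and was picked while $T$ was in $F$,

$$(1+\gamma)e^{**}=f(S^{**})\le f(T)=l(T)+\gamma u(T)\le e^*+\gamma u_{\max}. \tag{6}$$

This is (4), because $l(S^{**})=e^{**}$. The remaining claims follow from $l(S^{**})\ge0$ and $u_{\max}\le\|Y\|_F^2$. ■

**Proof of Theorem 2:** This is essentially the induction of WS. Suppose that $S$, with $|S|<k$, is picked at a time when no set in $C$ is larger than $S$. This holds for the first pick. Then all children of $S$ are new, and they are larger than every earlier set. Adding a column cannot increase the error, so each child $S'$ has $u(S')\le u(S)$. Every earlier node of $F$ has value at least $u(S)$. By the tie rule, the next pick is a child of least error, and again no set in $C$ is larger. ■

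### 4.2 Comparison with the earlier proof

The proof of Theorem 6 in WS is the simplest earlier proof for general $X$ and $Y$ that we know of. The table lists its steps and what replaces them.

| Step in WS | In Section 4.1 |
|---|---|
| Eigenvalue formula for $l$, from the characterization of best low-rank approximations (Theorem 4) | Not used |
| Eigenvalue interlacing (Theorem 5 and Equation (11)) | Not used |
| Monotonicity of $l$ along paths (Lemma 4) | Not used |
| Bounds on the best completion of a node (Lemma 1) | The substitution (5) |
| Estimates along an optimal path, assuming the theorem is false (Lemma 7), and the final contradiction | The choice of $T$ and the line (6) |

Inequality (5) also follows from the statement of Lemma 1 in WS. The proof written there, however, equates two different quantities: the error of fitting the residual by additional dictionary columns, and the error of refitting $Y$ by all the selected columns. For example, take

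$$x_1=(1,0)^\top,\quad x_2=(1,1)^\top,\quad Y=(0,1)^\top,\quad k=2.$$

At the node $\{1\}$ the first quantity is $1/2$ and the second is $0$. The lemma itself is true. Our matrix $M$ avoids the difficulty because it uses only the components of the additional columns orthogonal to those already selected.

## 5 Bounds on sub-optimality

This section gives two consequences of the proof and an example. None of it is needed for Theorem 1.

**A bound computed after the run.** The first two paragraphs of the proof of Theorem 1 do not depend on $f$. Let $l_{\min}$ be the least value of $l$ on the final fringe, including $S^{**}$. Then $l_{\min}\le l(T)\le e^*$, so for every heuristic function

$$e^{**}-e^*\le e^{**}-l_{\min}.$$

This is the bound (12) of WS, who credit the technique to Thayer and Ruml (2008).

**A multiplicative bound.** Let $G(S)=\|Y\|_F^2-E(S)$ measure the part of the target explained by $S$. Substituting $u_{\max}\le\|Y\|_F^2$ into (6) and rearranging gives

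$$G(S^{**})\ge\frac{G(S^*)}{1+\gamma}. \tag{7}$$

This has the form of the usual guarantee for weighted $A^*$, the search introduced by Pohl (1970). To see why, put $h=u-l$. Minimizing $l+\gamma u$ is then the same as maximizing $G+h/(1+\gamma)$, the reward already collected plus a discounted optimistic estimate of the reward to come. For heuristic search in maximization problems see (Stern et al. 2014).

**Theorem 3 (sharpness)** *For every $\gamma>0$ there are inputs with $e^{**}>e^*$ for which (4) is an equality. The factor $1/(1+\gamma)$ in (7) cannot be increased.*

**Proof:** Take $0<\varepsilon<\gamma^{-1/2}$, and put $a=1+\varepsilon^2$ and $t=\sqrt{a/\gamma}$, so that $t>\varepsilon$. Let $k=2$ and

$$Y=\begin{pmatrix}1\\0\\0\end{pmatrix},\qquad X=\begin{pmatrix}\varepsilon&\varepsilon&t\\1&-1&0\\0&0&1\end{pmatrix}.$$

The span of the first two columns contains $Y$, so $e^*=0$. The singletons have errors

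$$E(\{1\})=E(\{2\})=\frac1a,\qquad E(\{3\})=\frac1{1+t^2}<\frac1a.$$

Their residuals have rank one, so $l=0$ and $f=\gamma E$ on each of them. Hence $\{3\}$ is expanded right after the root. Its two children span planes with normals $(1,\mp\varepsilon,-t)^\top$, so both have error

$$\frac1{a+t^2}=\frac{\gamma}{(1+\gamma)a}.$$

All four fringe nodes now have $f=\gamma/a$, and the tie rule returns a child of $\{3\}$. Since $u_{\max}=1/a$, we get $(1+\gamma)e^{**}=e^*+\gamma u_{\max}$, which is equality in (4). Finally,

$$\frac{G(S^{**})}{G(S^*)}=1-\frac{\gamma}{(1+\gamma)a}\longrightarrow\frac1{1+\gamma}\quad\text{as }\varepsilon\to0.\qquad ■$$

## 6 Concluding remarks

The main theorem of Wan and Schweitzer rests on two facts. The fringe always contains a subset of an optimal selection, and adding $r$ columns changes the residual by a matrix of rank at most $r$. Eigenvalues make the heuristic fast to evaluate, but the guarantee does not depend on them.

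The derivation of (6) does not use any property of the Frobenius norm either. Inequality (4) therefore remains valid for any nonnegative function $\Phi$ of the residual, if one sets $E(S)=u(S)=\Phi(R_S)$ and takes $l(S)$ to be the infimum of $\Phi(R_S-M)$ over the same matrices $M$ as in (2).
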